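\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\cdia}[1]{\langle\![#1]\!\rangle}
\newcommand{\cbox}[1]{[\!\langle #1\rangle\!]}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\Kh}{\widehat K}
\newcommand{\Ann}{\mathrm{Ann}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathbb F_2}

\title{Independence of Coalition and Group Announcement Operators\\ for Proper Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
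Coalition and Group Announcement Logic has two operators for each group of agents, and an interaction axiom that bounds coalition announcements by group announcements. We show how far such interaction can go. Assume infinitely many propositional variables, and call a group proper if it is neither empty nor the set of all agents. We prove that no group or coalition operator of a proper group can be expressed by all the remaining operators together, even with arbitrary announcements and even on finite models. When relativised group announcements are added, the only redundancy among the operators of proper groups is that a group announcement is a special case of its relativised version. In particular, relativisation increases expressivity. Moreover, for every proper coalition there is an epistemic goal for which the interaction axiom has no best strengthening in Group Announcement Logic.
\end{abstract}

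\section{Introduction}

Suppose that Ann, Bob, and Cath each know part of a hotel's bookings, and that they exchange information on a shared message board. We may ask what Ann and Bob can bring about by posting together while Cath is silent. This is the subject of Group Announcement Logic ($\mathbf{GAL}$) \cite{gal}, where $\dia{G}\varphi$ says that some truthful joint announcement by $G$ makes $\varphi$ true. We may also ask what they can guarantee if Cath posts at the same moment. This is the subject of Coalition Announcement Logic ($\mathbf{CAL}$) \cite{cal}, with operators $\cdia{G}\varphi$. The two questions arise for every set of speakers, and the answers are related. For example, whatever Ann and Bob can guarantee, Cath cannot prevent. One might therefore hope to describe the abilities of one group through those of the others.

Both logics extend Public Announcement Logic \cite{plaza} by quantifiers in the style of Arbitrary Public Announcement Logic ($\mathbf{APAL}$) \cite{apal}, and $\mathbf{CAL}$ takes its notion of ability from Coalition Logic \cite{pauly}; see \cite{survey} for a survey. Galimullin and Alechina \cite{cogal} combined them into Coalition and Group Announcement Logic ($\mathbf{CoGAL}$) and proved the validity of the interaction axiom
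\[
(A11)\qquad \cdia{G}\varphi\rightarrow\dia{G}[A\setminus G]\varphi ,
\]
where $A$ is the set of all agents. Their corrected version \cite{corrected} (see also \cite{corgal}) reports a gap in the original completeness proof. It obtains completeness for a logic $\mathbf{CoRGAL}$ with relativised operators $[G,\chi]$, in which a fixed formula $\chi$ is announced together with whatever $G$ says.

The closest earlier work is \cite{versus,expressivity}. It shows that the converse of $A11$ fails and that $\mathbf{CAL}$ is not at least as expressive as $\mathbf{GAL}$, and it compares both logics with $\mathbf{APAL}$. Recently Dolgorukov \cite{dolgorukov} refuted $\cdia{G}\cdia{G}\varphi\rightarrow\cdia{G}\varphi$. These results rule out particular equivalences or compare whole logics. They do not tell us whether the operator of one coalition is needed once those of all other coalitions are present, whether the operator of a group can be assembled from those of its subgroups, or whether $\mathbf{CoRGAL}$ says more than $\mathbf{CoGAL}$.

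We answer these questions for every group $G$ with $\emptyset\neq G\neq A$, assuming infinitely many propositional variables. Consider the language with all group, coalition, relativised, and arbitrary announcement operators. Already on finite models,
\begin{enumerate}
\item $\cdia{G}$ cannot be expressed by all the other operators together;
\item $[G]$ cannot be expressed by all the operators other than $[G]$ and $[G,\chi]$;
\item $[G,\chi]$ cannot be expressed by all the other operators together, $[G]$ included.
\end{enumerate}
Each statement is witnessed by a single operator applied to epistemic formulas. Together they determine the relative expressivity of any two sets of operators of such groups (Corollary~\ref{cor:classification}). We also show that, for a suitable epistemic $\varphi$, the consequent of $A11$ can be strengthened in $\mathbf{GAL}$ again and again, but never optimally (Proposition~\ref{prop:nobest}).

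Two ideas are borrowed. The use of variables that a given formula does not mention comes from \cite{apal}. The observation that an announcement can take options away from other agents, by making states bisimilar, is used in \cite{versus,dolgorukov}. Our method is to arrange models in a chain along which one operator keeps changing its truth value while all the others stabilise. For this we also use Dickson's Lemma \cite{dickson} and additive secret sharing (see, e.g., \cite{sharing}).

\section{Coalition and Group Announcement Operators}

\subsection{Syntax and Semantics}

We fix a finite set $A$ of at least two agents and a countably infinite set $P$ of variables. A group $G\subseteq A$ is \emph{proper} if $\emptyset\neq G\neq A$.

\begin{definition} (Language)
Formulas are given by
\[
\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_c\varphi\mid[\varphi]\varphi\mid[H]\varphi\mid\cbox{H}\varphi\mid[H,\varphi]\varphi\mid\Box\varphi ,
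\]
where $p\in P$, $c\in A$, and $H\subseteq A$. The duals of $K_c$, $[H]$, $\cbox{H}$, and $[H,\chi]$ are written $\Kh_c$, $\dia{H}$, $\cdia{H}$, and $\dia{H,\chi}$. A formula is \emph{epistemic} if it uses only the first four clauses. Omitting $\Box$ gives the language of $\mathbf{CoRGAL}$, omitting also the operators $[H,\cdot]$ gives that of $\mathbf{CoGAL}$, and omitting also the operators $\cbox{H}$ gives that of $\mathbf{GAL}$.
\end{definition}

A \emph{model} $N$ consists of a set $W$ of states, an equivalence relation for each agent, and a valuation. We write $N|X$ for its restriction to $X\subseteq W$, and $\ext{\varphi}$ for the set of states where $\varphi$ holds. A set is \emph{definable} if it is $\ext{\varphi}$ for an epistemic $\varphi$.

Let $\Ann_H(N)$ be the family of sets $\ext{\bigwedge_{c\in H}K_c\psi_c}$ with all $\psi_c$ epistemic. Equivalently, its members are the intersections $\bigcap_{c\in H}X_c$, where $X_c$ is a definable union of $c$-classes. Let $\Ann_\Box(N)$ be the family of all definable sets. These families are closed under intersection. For $u\in S\subseteq W$, and $H$ a group or the symbol $\Box$, we abbreviate
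\[
\All_H(N,S,u,\psi):\qquad (N|(X\cap S),u)\models\psi\ \text{ for all }X\in\Ann_H(N)\text{ with }u\in X .
\]

\begin{definition} (Semantics)
Variables, connectives, and $K_c$ are interpreted as usual. Further,
\[
\begin{array}{lcl}
(N,u)\models[\chi]\psi&\text{iff}&u\notin\ext{\chi}\text{ or }(N|\ext{\chi},u)\models\psi,\\
(N,u)\models[H]\psi&\text{iff}&\All_H(N,W,u,\psi),\\
(N,u)\models\Box\psi&\text{iff}&\All_\Box(N,W,u,\psi),\\
(N,u)\models[H,\chi]\psi&\text{iff}&u\in\ext{\chi}\text{ and }\All_H(N,\ext{\chi},u,\psi),\\
(N,u)\models\cdia{H}\psi&\text{iff}&\All_{A\setminus H}(N,X,u,\psi)\text{ for some }X\in\Ann_H(N)\text{ with }u\in X,
\end{array}
\]
and $\cbox{H}\psi$ holds iff $\cdia{H}\neg\psi$ fails.
\end{definition}

These are the clauses of \cite{apal,cogal,corrected}, stated for sets of states. We use three standard facts without further mention. First, in a finite model a set is definable iff it is closed under bisimilarity. Second, all formulas are invariant under bisimulation, since a bisimulation matches the extensions of epistemic formulas and restricts to the updated models. Third, the truth of a formula is unaffected if variables not occurring in it are permuted in the valuation, since this changes no family $\Ann_H$.

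In each construction some variables are designated as \emph{labels}. A formula is \emph{label-free} if it contains none of them. Its quantifiers still range over announcements that mention labels.

\subsection{Reductions and Some Logical Properties}

The following is the set version of \cite[Lemma 2.9]{cogal}, from which $A11$ is derived there.

\begin{lemma}\label{lem:compose}
If $D$ is definable in $N$, then every member of $\Ann_H(N|D)$ has the form $X\cap D$ with $X\in\Ann_H(N)$. This also holds for $H=\Box$.
\end{lemma}

\begin{proof}
Let $D=\ext{\delta}$. The extension of $\bigwedge_cK_c\psi_c$ in $N|D$ is the extension of $\delta\wedge\bigwedge_cK_c[\delta]\psi_c$ in $N$, and each $[\delta]\psi_c$ is equivalent to an epistemic formula \cite{plaza}. For $\Box$, use $\delta\wedge[\delta]\psi$.
\end{proof}

So a group that can turn a large model into a copy of a small one can achieve in the large model everything it can achieve in the small one. Coalitions need an extra condition, because simultaneous announcements are formulated in the large model.

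\begin{definition} (Reduction)
An \emph{$H$-reduction} of $N^+$ to $N$ is a map $f$ from a set $D\in\Ann_H(N^+)$ onto the states of $N$ that preserves the values of all variables and, for every agent $c$, maps each $c$-class of $N^+|D$ onto a $c$-class of $N$. It is \emph{faithful} if for every agent $c$ and every $X^+\in\Ann_{\{c\}}(N^+)$ there is $X\in\Ann_{\{c\}}(N)$ with $X^+\cap D=f^{-1}(X)$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $f$ be an $H$-reduction of $N^+$ to $N$ with domain $D$, let $u\in D$, and let $\psi$ be any formula.
\begin{enumerate}
\item Let $H'\supseteq H$ or $H'=\Box$, and let $u\in S^+\cap D=f^{-1}(S)$. Then $\All_{H'}(N^+,S^+,u,\psi)$ implies $\All_{H'}(N,S,f(u),\psi)$.
\item If $f$ is faithful and $H\subseteq H'$, then $(N,f(u))\models\cdia{H'}\psi$ implies $(N^+,u)\models\cdia{H'}\psi$.
\item If $f$ is faithful and $H\cap H'=\emptyset$, then $(N^+,u)\models\cdia{H'}\psi$ implies $(N,f(u))\models\cdia{H'}\psi$.
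\end{enumerate}
\end{lemma}

\begin{proof}
For every $Z$, the map $f$ is a bisimulation between $N^+|f^{-1}(Z)$ and $N|Z$. Let $L\supseteq H$ or $L=\Box$, and let $X\in\Ann_L(N)$. Then $f^{-1}(X)\in\Ann_L(N^+|D)$. As $D\in\Ann_L(N^+)$, Lemma~\ref{lem:compose} gives $f^{-1}(X)\in\Ann_L(N^+)$. Item 1 follows, since $f^{-1}(X)\cap S^+=f^{-1}(X\cap S)$.

Faithfulness extends from agents to groups by taking intersections. For item 2, let $X$ be a witness in $N$. Any reply $Y^+$ to $f^{-1}(X)$ satisfies $Y^+\cap D=f^{-1}(Y)$ for some reply $Y$ in $N$. The result is then $f^{-1}(X\cap Y)$, where $\psi$ holds at $u$.

For item 3, let $X^+$ be a witness in $N^+$, and take $X\in\Ann_{H'}(N)$ with $X^+\cap D=f^{-1}(X)$. For any reply $Y$ in $N$, the set $f^{-1}(Y)$ is a reply in $N^+$, and $X^+\cap f^{-1}(Y)=f^{-1}(X\cap Y)$. So $X$ is a witness in $N$.
\end{proof}

From now on we fix a proper group $G$ and agents $a\in G$ and $b\notin G$.

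\subsection{Coalition Announcements}\label{sec:coalition}

In this section we use variables $p$ and $e$, and labels $q_1,q_2,\dots$

\begin{definition} (Square models)
For a finite set $I$ of positive integers, the model $M(I)$ has states $I\times I$. We call $(i,j)$ an \emph{edge state} if $i$ and $j$ have different parity, and a \emph{label state} if they are distinct and have the same parity. Variable $p$ holds at $(i,j)$ iff $i$ is odd, $e$ holds at the edge states, and $q_j$ holds at the label states $(i,j)$. Other variables are false.
\begin{itemize}
\item For agents outside $G$, the classes are the \emph{rows} $\{i\}\times I$.
\item For agents in $G$, the classes are the diagonal $\{(i,i):i\in I\}$, the pairs $\{(i,j),(j,i)\}$ of edge states, and the singletons of label states.
\end{itemize}
We write $M_n$ for $M(\{1,\dots,n\})$ with actual state $(1,1)$, and put
\[
\varphi_0:=K_a\Big((p\rightarrow\Kh_be)\wedge\neg\big(\Kh_b(e\wedge\Kh_ap)\wedge\Kh_b(e\wedge K_a\neg p)\big)\Big).
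\]
\end{definition}

Think of odd numbers as guests and of even numbers as rooms. By deleting edge states, $G$ assigns rooms to guests. The opponents expose a double booking by deleting one of the two guests involved.

\begin{proposition}\label{prop:parity}
For $n\geq4$, $M_n\models\cdia{G}\varphi_0$ iff $n$ is even.
\end{proposition}

\begin{proof}
Let $R_i$ be the set of $j$ such that $q_j$ occurs in row $i$. For $n\geq4$ no $R_i$ is included in another, so $\rho_i:=\bigwedge_{j\in R_i}\Kh_bq_j$ defines row $i$. The edge state $(i,j)$ is defined by $\rho_i\wedge e\wedge\Kh_a\rho_j$.

If $n$ is even, let $G$ delete all edge states except $(2i-1,2i)$ and $(2i,2i-1)$ for $i\leq n/2$. Whichever rows the opponents delete, each remaining row has exactly one edge state. So $\varphi_0$ holds.

Let $n$ be odd. Any truthful announcement by $G$ keeps the diagonal. If it leaves an odd row without edge states, the opponents stay silent and $\varphi_0$ fails. Otherwise, since there are more odd numbers than even ones, it keeps edge states $(i,j)$ and $(i',j)$ with $i\neq i'$ odd. We may assume $i'\neq1$. The opponents delete row $i'$. Then $(j,i)$ satisfies $e\wedge\Kh_ap$ and $(j,i')$ satisfies $e\wedge K_a\neg p$, so $\varphi_0$ fails.
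\end{proof}

If $G$ speaks before its opponents, it can cheat: it deletes label states so that two guests become bisimilar, and from then on they count as one. This will make every group operator that involves a member of $G$ monotone in $n$. The agents outside $G$ cannot do this, but they can only divide the rows into two parts. To keep track of such divisions we need a larger family of models.

\begin{definition} (Blocks and sorts)
Let $B$ be a finite set of \emph{blocks}, each declared odd or even. For $\nn\in\mathbb N^B$, choose disjoint sets $I_s$ ($s\in B$), where $I_s$ consists of $n_s$ integers of the declared parity. Let $I$ be their union. For $i\in I_s$ and $j\in I_t$, the \emph{sort} of $(i,j)$ is $s$ if $i=j$, and $(s,t)$ otherwise. For a set $T$ of sorts, $M^T(\nn)$ is the restriction of $M(I)$ to the states with sorts in $T$. We identify a set of sorts with the set of states that have them.
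\end{definition}

A block-preserving bijection of indices induces an isomorphism up to a permutation of labels, and such maps send any state to any other state of its sort. Hence, for label-free $\psi$ and fixed $S\subseteq T$, both $(M^T(\nn),u)\models\psi$ and $\All_H(M^T(\nn),S,u,\psi)$ depend only on $\nn$ and the sort of $u$. For $\sigma\in T$, let $\Tr(\psi,T,\sigma)$ be the set of $\nn$ such that $M^T(\nn)$ has states of sort $\sigma$ and $\psi$ holds at them.

We call $U\subseteq\mathbb N^B$ a \emph{threshold set} if, for some $h$, membership of $\nn$ in $U$ depends only on the coordinatewise minimum $\min(\nn,h)$. Threshold sets are closed under Boolean operations. We write $\one_s$ for the unit vector of block $s$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:threshold}
\begin{enumerate}
\item Suppose there is $h$ such that, for all $s$, $\nn\in U$ and $n_s\geq h$ imply $\nn+\one_s\in U$. Then $U$ is a threshold set.
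\item If $U\subseteq\mathbb N^B\times\mathbb N^B$ is a threshold set, then so is $\{\nn'+\nn'':(\nn',\nn'')\in U\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pattern}
\begin{enumerate}
\item For $S\subseteq T$, the vectors $\nn$ for which $S$ is definable in $M^T(\nn)$ form a threshold set.
\item If $n_s\geq8$, then two states are bisimilar in $M^T(\nn)$ iff they are bisimilar in its extension $M^T(\nn+\one_s)$.
\end{enumerate}
\end{lemma}

It is essential that cheating remains possible for \emph{every} $T$. Otherwise a formula could first rule it out by a public announcement.

\begin{lemma}\label{lem:merge}
Let $N=M^T(\nn)$ be non-empty, and let $N^+=M^T(\nn+\one_s)$ extend it. If $n_s\geq1$, there is an $\{a\}$-reduction of $N^+$ to $N$. If $n_s\geq8$, there is a faithful $\{a,b\}$-reduction. Both preserve sorts and are the identity on $N$. This holds for any choice of $a\in G$ and $b\notin G$.
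\end{lemma}

\begin{proof}
Let $o$ be the new index and let $k\in I_s$. Let $f$ replace $o$ by $k$ in both coordinates. Let $D$ consist of all states of $N^+$ except $(o,k)$ and the label states $(i,o)$.

A row other than row $o$ that contains $q_k$ also contains $q_o$, because the two label states have the same sort. So $D$ is defined by $\neg q_o\wedge(q_k\rightarrow\Kh_bq_o)$. Only singleton $a$-classes are deleted, so $D\in\Ann_{\{a\}}(N^+)$. On $D$, the map $f$ preserves sorts and variables. It maps the remainder of row $o$ bijectively onto row $k$ of $N$, every other row onto its counterpart, and the diagonal onto the diagonal. It maps the part of $\{(o,j),(j,o)\}$ present in $N^+$ onto the part of $\{(k,j),(j,k)\}$ present in $N$, for $j$ of the other parity. The remaining $a$-classes are fixed or are singletons of label states. So $f$ is an $\{a\}$-reduction.

Now let $n_s\geq8$. We find a domain on which $f$ is an $\{a,b\}$-reduction and every $u$ is bisimilar to $f(u)$ \emph{in $N^+$}.

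\emph{Case $(s,s)\notin T$.} Keep $D$. Exchange $o$ and $k$ in the first coordinate of every state, and in the second coordinate of every state that is not a label state. This is an automorphism of $N^+$ preserving all variables, and it sends each $u\in D$ outside $N$ to $f(u)$.

\emph{Case $(s,s)\in T$.} Then $\nu:=\Kh_bq_k\wedge K_b\neg q_o$ defines row $o$. Shrink $D$ to
\[
\ext{K_b\neg\nu\wedge K_a\neg(q_o\vee(e\wedge\nu))}.
\]
This set consists of $N$ and of those edge states $(j,o)$ of $N^+$ for which $(o,j)$ is absent from $N^+$. For such $j$, the state $(k,j)$ is absent too. So $(j,o)$ and $(j,k)$ are singleton $a$-classes in the same row with the same valuation. They are therefore bisimilar, and $f$ is still a reduction.

In both cases, let $X^+$ be a definable union of $c$-classes of $N^+$, and let $X$ be its intersection with $N$. Then $X$ is a union of $c$-classes of $N$, and it is definable in $N$ by Lemma~\ref{lem:pattern}(2). Since $u$ and $f(u)$ are bisimilar, $X^+\cap D=f^{-1}(X)$.
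\end{proof}

\begin{proposition}\label{prop:threshold}
If $\theta$ is label-free and does not contain $\cbox{G}$, then $\Tr(\theta,T,\sigma)$ is a threshold set for all $B$, $T$, and $\sigma\in T$.
\end{proposition}

\begin{proof}
The set of $\nn$ for which a given sort is inhabited is an upward closed threshold set. We begin with a claim that needs no induction.

\medskip\noindent
$(*)$ \emph{Let $H$ meet $G$ or be $\Box$, let $\sigma\in S\subseteq T$, and let $\psi$ be label-free. The vectors $\nn$ for which $\sigma$ is inhabited and $\All_H(M^T(\nn),S,u,\psi)$ holds at its states form a threshold set.}
\medskip

Indeed, by Lemmas~\ref{lem:merge} and~\ref{lem:transfer}(1), the set of vectors for which $\sigma$ is inhabited and the condition fails satisfies Lemma~\ref{lem:threshold}(1) with $h=1$.

We now use induction on $\theta$, for all $B$, $T$, and $\sigma$ at once. Variables other than labels are determined by the sort, and the Boolean cases are immediate.

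\emph{Case $K_c\psi$.} The sorts met by the $c$-class of a state depend only on its sort and on which sorts are inhabited. So the induction hypothesis applies.

\emph{Case $[\chi]\psi$.} For each $S\subseteq T$, the vectors for which $\ext{\chi}=S$ form a threshold set by the induction hypothesis. These finitely many sets cover $\mathbb N^B$, so we may treat them separately. If $\sigma\notin S$, the formula is true. Otherwise use $\Tr(\psi,S,\sigma)$.

\emph{Cases $\Box\psi$, and $[H]\psi$ and $[H,\chi]\psi$ with $H\cap G\neq\emptyset$.} Fix $S=\ext{\chi}$ as above, or $S=T$ if there is no $\chi$. If $\sigma\notin S$, the formula is false. Otherwise use $(*)$.

\emph{Cases $[H]\psi$ and $[H,\chi]\psi$ with $H\cap G=\emptyset$.} Fix $S\ni\sigma$ in the same way. If $H=\emptyset$, use $\Tr(\psi,S,\sigma)$. Otherwise the announcements of $H$ are the definable unions of rows. Split every block $s$ into two blocks $s'$ and $s''$ of the same parity. Let $T^*$ and $S^*$ consist of the new sorts that refine those in $T$ and $S$, so that $M^{T^*}(\nn',\nn'')=M^T(\nn'+\nn'')$. Let $Y\subseteq T^*$ consist of the sorts whose first (or only) block has the form $s'$. As the splitting of the sets $I_s$ varies, $Y$ ranges over all unions of rows.

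Hence the formula fails at sort $\sigma$ iff there are a decomposition $\nn=\nn'+\nn''$ and a sort $\sigma^*\in Y\cap S^*$ refining $\sigma$ such that $Y$ is definable in $M^{T^*}(\nn',\nn'')$ and $(\nn',\nn'')\in\Tr(\neg\psi,Y\cap S^*,\sigma^*)$. This is a threshold condition by Lemma~\ref{lem:pattern}(1), the induction hypothesis, and Lemma~\ref{lem:threshold}(2).

\emph{Case $\cdia{A\setminus G}\psi$.} Split the blocks in the same way. The formula holds iff, for some decomposition of $\nn$ and some inhabited $\sigma^*\in Y$ refining $\sigma$, the set $Y$ is definable and $\All_G(M^{T^*}(\nn',\nn''),Y,u,\psi)$ holds at sort $\sigma^*$. Apply Lemma~\ref{lem:pattern}(1), claim $(*)$, and Lemma~\ref{lem:threshold}(2).

\emph{Case $\cdia{H}\psi$ with $H\notin\{G,A\setminus G\}$.} One of $H$ and $A\setminus H$ contains both a member and a non-member of $G$. These two agents have a faithful reduction by Lemma~\ref{lem:merge}. By Lemma~\ref{lem:transfer}(2) or (3), one of $\Tr(\cdia{H}\psi,T,\sigma)$ and $\Tr(\neg\cdia{H}\psi,T,\sigma)$ satisfies Lemma~\ref{lem:threshold}(1) with $h=8$.
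\end{proof}

\begin{corollary}\label{cor:coalition}
A label-free formula without $\cbox{G}$ has the same truth value in all sufficiently large $M_n$. Consequently, no formula without $\cbox{G}$ is equivalent to $\cdia{G}\varphi_0$ on finite models.
\end{corollary}

\begin{proof}
Take one odd and one even block, all sorts, and $\nn=(\lceil n/2\rceil,\lfloor n/2\rfloor)$. For the second statement, choose the labels among the variables that do not occur in the given formula, and use Proposition~\ref{prop:parity}.
\end{proof}

\subsection{The Interaction Axiom}

Although $A11$ cannot be turned into an equivalence, its consequent might still have a best possible replacement. We show that it does not. Informally, a formula can prevent $G$ from cheating with the labels that it mentions, but it mentions only finitely many.

\begin{proposition}\label{prop:nobest}
Suppose that $\theta$ does not contain $\cbox{G}$ and that $\cdia{G}\varphi_0\rightarrow\theta$ holds in all finite models. Then there is a formula $\alpha$ of $\mathbf{GAL}$ such that $\cdia{G}\varphi_0\rightarrow\alpha$ is valid and $\theta\rightarrow\alpha$ fails in a finite model. In particular, $\cdia{G}\varphi_0$ has no strongest consequence in $\mathbf{GAL}$.
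\end{proposition}

\begin{proof}
Choose the labels outside $\theta$. Since $\theta$ holds in $M_n$ for all even $n\geq4$, by Corollary~\ref{cor:coalition} it holds in $M_n$ for some odd $n\geq5$. For this $n$, take $\rho_i$ from the proof of Proposition~\ref{prop:parity}, and put $\lambda:=\bigvee_{j\leq n}q_j$, $\eta:=K_a\bigvee_{i\leq n}\rho_i$, and
\begin{align*}
\delta&:=K_a\Big(\neg\lambda\wedge K_b\big((e\rightarrow K_a\neg\lambda)\wedge(\lambda\rightarrow\textstyle\bigwedge_{c\in G}K_c\lambda)\big)\Big),\\
\alpha&:=(\delta\wedge\eta)\rightarrow\dia{G}(\eta\wedge[A\setminus G]\varphi_0).
\end{align*}

We have $M_n\models\delta\wedge\eta$. An announcement by $G$ after which $\eta$ holds keeps all label states, because no $R_i$ is included in another. The rows then remain definable, and the opponents can still make the reply from the proof of Proposition~\ref{prop:parity}. So $\alpha$ fails in $M_n$.

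Now let $(N,w)$ be any pointed model of $\cdia{G}\varphi_0\wedge\delta\wedge\eta$. Let $X=\bigcap_{c\in G}X_c$ be a witness, where $X_c$ is a definable union of $c$-classes. Put $X'=\bigcap_{c\in G}(X_c\cup\ext{K_c\lambda})$. Then $X'\in\Ann_G(N)$ and $X\subseteq X'\subseteq X\cup\ext{\lambda}$.

Call a state \emph{near} if it is reached from $w$ by an $a$-step followed by a $b$-step. Let $Z$ be the union of the $a$-class of $w$ and the $a$-classes of the near $e$-states. The truth of $\varphi_0$ at $w$ in a submodel depends only on which states of $Z$ are present. By $\delta$, no state of $Z$ satisfies $\lambda$. So $X'$ is also a witness, and Lemma~\ref{lem:compose} gives $(N|X',w)\models[A\setminus G]\varphi_0$. By $\delta$ again, all near $\lambda$-states belong to $X'$, so $(N|X',w)\models\eta$. Thus $(N,w)\models\alpha$.
\end{proof}

\subsection{Group Announcements}\label{sec:group}

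Group operators require a different construction. If a member of $G$ has a reduction, then so does $G$, and $[G]$ becomes monotone as well. We therefore give reductions only to the agents outside $G$, and disable the proper subgroups of $G$ in another way. The names of the classes of $G$'s members are encoded by a secret that is shared among all the classes. Any non-trivial announcement by members of $G$ deletes a share, and so erases all the names. Thus $G$ can speak only once, and we arrange that it learns something useful only if all its members take part.

We start with bipartite graphs $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$. The graph $\Gamma_{2k}$ is complete bipartite, with the vertices on each side numbered $0,\dots,2^{k+1}-1$. The graph $\Gamma_{2k+1}$ has vertices $0,\dots,2^{k+2}-1$ on each side, and left vertex $i$ is adjacent to right vertex $j$ unless $|i-j|=2^{k+1}$. So it is a complete bipartite graph minus a perfect matching. Each $\Gamma_n$ is connected and has at least two vertices on each side.

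An \emph{item} of $\Gamma_n$ is the singleton of a left vertex (kind 1), the singleton of a right vertex (kind 2), or an edge (kind 3). The side-preserving automorphisms of $\Gamma_n$ are transitive on the items of each kind.

We use variables $p_1,p_2,p_3,r,s$. A \emph{colour} is an assignment to $p_1,p_2,p_3,r$ that makes exactly one $p_i$ true. Let $J$ be the set of the six colours. Fix $\ell$, and let $V$ be the vertex set of $\Gamma_\ell$. The set of \emph{cells} is $C=(\F^V)^{G\times J}$, and $m=|C|$. For $x\in C$ and an item $\kappa$, put
\[
x_c=(x_{c,j})_{j\in J},\qquad x^j=(x_{c,j})_{c\in G},\qquad
\kappa(x_c)=\sum_{j\in J}\sum_{v\in\kappa}x_{c,j}(v),\qquad\kappa(x)=\sum_{c\in G}\kappa(x_c).
\]

\begin{definition} (Sheet models)
For $n\leq\ell$, the model $N_n$ is a disjoint union of \emph{sheets}, each of which has one state in every cell. The classes of the agents outside $G$ are the sheets. An agent $c\in G$ cannot distinguish states in cells $x$ and $y$ iff $x_c=y_c$. The sheets are as follows, and variables not mentioned are false.
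\begin{itemize}
\item There is an \emph{item sheet} $(\kappa,\varepsilon)$ for each item $\kappa$ of $\Gamma_n$ and each $\varepsilon\in\F$. Its state in cell $x$ satisfies $p_i$, where $i$ is the kind of $\kappa$, and satisfies $r$ iff $\kappa(x)=\varepsilon$.
\item There is a \emph{key sheet} $(j,z,U)$ for each colour $j$, each enumeration $z=(z_1,\dots,z_m)$ of $C$, and each $m\times m$ matrix $U$ with entries in $(\F^V)^G$ and column sums $z_1^j,\dots,z_m^j$. Its state in cell $z_i$ has colour $j$, and satisfies $s$ and the label $q_{j,i,U_i}$, where $U_i$ is row $i$ of $U$.
\end{itemize}
The \emph{sort} of a state is now its colour together with the value of $s$. There are twelve sorts, and each occurs in every cell. We write $N_n^T$ for the restriction of $N_n$ to a set $T$ of sorts, and call $T$ \emph{complete} if it contains all six key sorts.
\end{definition}

The \emph{profile} of a state in a submodel is its valuation together with the set of valuations that occur in its sheet in that submodel. The states with a given profile form a definable set.

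A \emph{box} is a non-empty set of cells $Q=\{x:x_c\in Q_c\text{ for all }c\in G\}$. We identify it with the set of states in these cells. It \emph{leaves $c$ free} if $Q_c$ contains all values, and it \emph{fixes} $\kappa$ if $\kappa(x)$ is constant on $Q$. A box that leaves some agent free fixes no item. Choose a colour $j_0$. For a cell $y$ and a set $K$ of items, let
\[
Q(y,K)=\{x:x_{a,j_0}=y_{a,j_0},\text{ and }\kappa(x_c)=\kappa(y_c)\text{ for all }\kappa\in K,\ c\in G\}.
\]
This is a box other than $C$. Regarding items as vectors in $\F^V$, it fixes exactly the items in the span of $K$. Indeed, for $\kappa$ outside the span some vector is orthogonal to $K$ and not to $\kappa$, and we may add it to $y_{a,j}$ for a colour $j\neq j_0$.

\begin{lemma}\label{lem:names}
If $T$ is complete, then every set of states of $N_n^T$ is definable. Hence, for $H\subseteq G$, the non-empty members of $\Ann_H(N_n^T)$ are the boxes that leave all of $G\setminus H$ free. Moreover, for $n<\ell$ and every $b\notin G$, the identity on $N_n^T$ is a faithful $\{b\}$-reduction of $N_{n+1}^T$ to $N_n^T$.
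\end{lemma}

\begin{proof}
The profile of a key state of colour $j$ determines $U$ and the state's index $i$, and hence the part $x^j$ of its cell. For $c\in G$, every $c$-class contains key states of all colours, and their profiles determine $x_c$. So the $c$-classes are definable, and so are the cells.

Distinct non-empty sheets have distinct sets of pairs (cell, valuation). For key sheets this is clear. In an item sheet, the states of any one sort occupy an affine hyperplane of $C$, which together with the sort determines $(\kappa,\varepsilon)$. So each sheet is definable, and hence each state. The last statement follows because $N_n^T$ is a union of sheets of $N_{n+1}^T$ and all sets are definable in both models.
\end{proof}

Put $\mu:=K_br\vee K_b\neg r$ and
\[
\gamma:=\Kh_a(p_1\wedge\mu)\wedge\Kh_a(p_2\wedge\mu)\wedge\neg\Kh_a(p_3\wedge\mu).
\]
Let $\gamma'$ be an epistemic formula equivalent to $[\neg s]\gamma$.

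\begin{proposition}\label{prop:graph}
At every item state of $N_n$, each of $\dia{G}\gamma'$ and $\dia{G,\neg\mu}\gamma$ holds iff $n$ is odd.
\end{proposition}

\begin{proof}
In $N_n$, both $\neg s$ and $\neg\mu$ define the set of item states. After restriction to a box $Q$, the formula $\mu$ holds in sheet $(\kappa,\varepsilon)$ iff $Q$ fixes $\kappa$, and each $a$-class meets every item sheet. So both formulas say that some box containing the current cell $y$ fixes a left vertex, a right vertex, and no edge of $\Gamma_n$.

A box that fixes $\{v\}$ and $\{v'\}$ also fixes $\{v,v'\}$. So there is no such box if $\Gamma_n$ is complete bipartite. Otherwise take $Q(y,\{\{v\},\{v'\}\})$ for a left vertex $v$ and a right vertex $v'$ that are not adjacent.
\end{proof}

The next three lemmas limit what a formula can see in these models.

\begin{lemma}\label{lem:symmetry}
Let $\psi$ be label-free and $S\subseteq T$. For fixed $n$, both $(N_n^T,u)\models\psi$ and $\All_H(N_n^T,S,u,\psi)$ depend only on the sort of $u$.
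\end{lemma}

\begin{proof}
Each of the following maps is a bijection of $N_n$ that preserves the relations and sorts, and acts on the valuation by a permutation of labels.
\begin{enumerate}
\item Take a side-preserving automorphism of $\Gamma_n$, extended to $V$ by the identity. It permutes the coordinates of $\F^V$. Apply it to items, cells, enumerations, and matrix entries.
\item Take $y\in C$. Add $y$ to all cells and all entries of enumerations. Send $(\kappa,\varepsilon)$ to $(\kappa,\varepsilon+\kappa(y))$. In the key sheets of each colour $j$, add $y^j$ to every entry of the first row.
\item In all key sheets of one colour, apply one permutation of $\{1,\dots,m\}$ to the enumeration, the rows, and the columns. Every state stays in its cell.
\item In all key sheets of one colour, add to $U$ a fixed matrix with zero column sums.
\end{enumerate}
An item state of a given sort is determined by its item and its cell, so maps 1 and 2 act transitively on each item sort. Given two key states of one colour, use map 2 to match their cells, map 3 to match their enumerations, and map 4 to match their matrices.
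\end{proof}

\begin{lemma}\label{lem:incomplete}
If $T$ is not complete and $n<\ell$, then $(N_n^T,u)$ and $(N_{n+1}^T,u)$ are bisimilar for all states $u$ of $N_n^T$.
\end{lemma}

\begin{proof}
Let the key sort of colour $j$ be missing, and put $C_j=\{d\in C:d^{j'}=0\text{ for }j'\neq j\}$. For $d\in C_j$, relate a state of $N_n^T$ in cell $x$ to a state of $N_{n+1}^T$ in cell $x+d$ if they are item states of the same sort, or if they lie in key sheets $(j',z,U)$ and $(j',z+d,U)$. The latter is a key sheet because $j'\neq j$.

For every $d\in C_j$, every state of either model has a partner whose cell is shifted by $d$. This gives the back and forth conditions for agents in $G$, and for the other agents within key sheets. Within item sheets they hold because every item takes both values on every coset of $C_j$.
\end{proof}

The \emph{flattening} of a submodel of $N_n$ is obtained by giving all agents in $G$ the universal relation. Two pointed flattenings are bisimilar if the same profiles occur in them and their points have the same profile.

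\begin{lemma}\label{lem:box}
Let $Q\neq C$ be a box and $u$ a state of $N_n^T|Q$. Then $(N_n^T|Q,u)$ is bisimilar to its flattening. If $Q$ leaves some agent free and $n<\ell$, it is also bisimilar to $(N_{n+1}^T|Q,u)$.
\end{lemma}

\begin{proof}
We show that the same profiles occur in all cells of $Q$. Then every class of an agent in $G$ contains all profiles, and equality of profiles is a bisimulation with the flattening.

If $Q$ fixes $\kappa$, each sheet of $\kappa$ looks the same in all cells of $Q$. If not, each of the two sheets of $\kappa$ contains all the sorts of its kind that belong to $T$, and between them they have these sorts in every cell.

Suppose the key sort of colour $j$ is in $T$. A key sheet of this colour retains $|Q|$ labels $q_{j,i,U_i}$ with distinct indices $i$. Conversely, take any such set of labels, one of its members, and a cell $x\in Q$. Choose an enumeration $z$ that assigns the indices of these labels to the cells of $Q$, and the index of the chosen member to $x$. The labels prescribe $|Q|<m$ rows of $U$. Choose the remaining rows so that the column sums are $z_1^j,\dots,z_m^j$. The sheet $(j,z,U)$ then has the required profile in cell $x$.

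If $Q$ leaves an agent free, it fixes no item. The profiles just described then do not depend on $n$, so the two flattenings are bisimilar.
\end{proof}

To separate $[G,\cdot]$ from $[G]$ we need two more lemmas, proved in the Appendix. The idea is that a formula that does not mention $s$ cannot tell the sheet of a fixed item from a key sheet. The key sheets cannot be removed before $G$ speaks, since they provide its vocabulary, and they cannot be recognised afterwards. They have to be removed at the same time.

\begin{lemma}\label{lem:flat}
Let $F$ be the flattening of a submodel of $N_n$, and let $F^\circ$ be obtained by making $s$ and all labels false. A label-free formula without $s$ has the same extension in $F$ and in $F^\circ$.
\end{lemma}

Let $u$ be a state of $N_n$ and $Q$ a box containing it. The \emph{outcome} of $Q$ at $u$ in $N_n$ is the pair $(\Lambda,\beta)$, where $\Lambda$ is the set of kinds all of whose items in $\Gamma_n$ are fixed by $Q$, and $\beta=1$ if $u$ lies in the sheet of an item fixed by $Q$, and $\beta=0$ otherwise.

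\begin{lemma}\label{lem:outcome}
For $n<\ell$, the boxes other than $C$ have the same set of outcomes at $u$ in $N_n$ as in $N_{n+1}$.
\end{lemma}

\begin{proposition}\label{prop:group}
On finite models,
\begin{enumerate}
\item $\dia{G}\gamma'$ is not equivalent to any formula that contains neither $[G]$ nor $[G,\cdot]$;
\item $\dia{G,\neg\mu}\gamma$ is not equivalent to any formula that does not contain $[G,\cdot]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta$ be a formula as in item 1 or 2, with $L$ subformulas, and let $\ell>12\cdot4^{12}L$. Choose the labels outside $\theta$. For item 2, choose $s$ outside $\theta$ as well; this is possible because $s$ does not occur in $\dia{G,\neg\mu}\gamma$.

For each complete $T$ and each $\sigma\in S\subseteq T$, consider the following conditions on $n$, where $u$ has sort $\sigma$:
\begin{itemize}
\item $\All_H(N_n^T,S,u,\psi)$, for each subformula $[H]\psi$ or $[H,\chi]\psi$ with $H\not\subseteq G$, and for each subformula $\Box\psi$ with $H=\Box$;
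\item $(N_n^T,u)\models\cbox{H}\psi$, for each subformula $\cbox{H}\psi$.
\end{itemize}
They are well defined by Lemma~\ref{lem:symmetry}. By Lemmas~\ref{lem:names} and~\ref{lem:transfer}, each of them changes its truth value at most once as $n$ goes from $0$ to $\ell$. For coalitions, use item 2 of Lemma~\ref{lem:transfer} if $b\in H$, and item 3 otherwise. There are fewer than $\ell$ conditions, so we can fix $n<\ell$ such that none changes between $n$ and $n+1$.

We show by induction on the subformulas $\xi$ of $\theta$ that, for all $T$ and all states $u$ of $N_n^T$,
\[
(N_n^T,u)\models\xi\quad\text{iff}\quad(N_{n+1}^T,u)\models\xi .
\]
By Proposition~\ref{prop:graph}, this proves both items. By Lemma~\ref{lem:incomplete} we may assume that $T$ is complete. By the induction hypothesis and Lemma~\ref{lem:symmetry}, each proper subformula of $\xi$ defines the same set of sorts in the two models. Variables and connectives are immediate.

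\emph{Case $K_c\psi$.} The $c$-class of $u$ meets the same sorts in the two models.

\emph{Case $[\chi]\psi$.} Apply the induction hypothesis for $\psi$ to the set of sorts $\ext{\chi}$.

\emph{Cases $\Box\psi$ and $\cbox{H}\psi$, and $[H]\psi$ and $[H,\chi]\psi$ with $H\not\subseteq G$.} These follow from the choice of $n$.

\emph{Cases $[H]\psi$ and $[H,\chi]\psi$ with $H\subsetneq G$.} Let $S=\ext{\chi}$, or $S=T$ if there is no $\chi$. We may assume $u\in S$. In both models the announcements of $H$ are the same boxes $Q$, and each leaves an agent free. The resulting models $N_n^S|Q$ and $N_{n+1}^S|Q$ agree on $\psi$ at $u$, by the induction hypothesis if $Q=C$ and by Lemma~\ref{lem:box} otherwise.

\emph{Case $[G]\psi$.} This occurs only in item 2, so $\psi$ does not contain $s$. The box $C$ is handled by the induction hypothesis. Let $Q\neq C$, and let $F$ be the flattening of $N_n^T|Q$ or of $N_{n+1}^T|Q$. By Lemmas~\ref{lem:box} and~\ref{lem:flat}, the truth of $\psi$ at $u$ after announcing $Q$ is determined by the profile of $u$ in $F^\circ$ and the set of profiles in $F^\circ$.

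Since $T$ is complete, all six one-colour profiles occur in $F^\circ$. The two-colour profiles of kind $i$ occur iff both item sorts of that kind are in $T$ and some item of that kind is not fixed. The profile of $u$ depends only on $T$, on its sort, and on whether it lies in the sheet of a fixed item. So the truth of $\psi$ is determined by the outcome of $Q$, in the same way for both models. Lemma~\ref{lem:outcome} completes the case.
\end{proof}

\subsection{Independence}

Call $[G]$, $\cbox{G}$, and $[G,\cdot]$ \emph{proper operators} when $G$ is a proper group. For a set $O$ of proper operators, let $\mathcal L(O)$ consist of the formulas all of whose proper operators belong to $O$.

\begin{corollary}\label{cor:classification}
Every formula of $\mathcal L(O)$ is equivalent to a formula of $\mathcal L(O')$ iff
\[
O\subseteq O'\cup\{[G]:[G,\cdot]\in O'\}.
\]
This holds both over all models and over finite models. It remains true if $\Box$, or any operators for the groups $\emptyset$ and $A$, are omitted from both languages.
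\end{corollary}

\begin{proof}
If the inclusion holds, replace $[G]$ by $[G,\top]$ where necessary. If it fails, apply Corollary~\ref{cor:coalition} or Proposition~\ref{prop:group} to an operator that violates it. The separating formula contains no other quantifier.
\end{proof}

In particular, $\mathbf{CoRGAL}$ is strictly more expressive than $\mathbf{CoGAL}$, and the $4^{2^{|A|}-2}$ sets of proper operators of $\mathbf{CoGAL}$ give fragments of pairwise different expressivity. A special case is a negative answer to the question, recorded in \cite{corrected}, of whether coalition announcements can be expressed in $\mathbf{GAL}$.

\section{Conclusion}

We determined which group, coalition, and relativised announcement operators of proper groups can be expressed by the others, given infinitely many variables. Apart from $[G]\varphi\leftrightarrow[G,\top]\varphi$, none can, even on finite models. So no interaction law can eliminate a proper operator of $\mathbf{CoGAL}$, and the relativised operators introduced for its axiomatisation enlarge its expressive power. For one epistemic goal, we also showed that the axiom $A11$ has no optimal strengthening.

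Two questions are not settled by our proofs. The first is whether $[A]$ can be expressed by the proper operators. Since $\cdia{A}$ is $\dia{A}$, $\cdia{\emptyset}$ is $[A]$, and $[\emptyset]$ is trivial, this is the only remaining case for $\mathbf{CoGAL}$. The construction of Section~\ref{sec:group} does not cover it, because it needs an agent outside the group. The second is whether the classification holds over a fixed finite set of variables, where labels would have to be simulated by submodels.

\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
(1) Partition $\mathbb N^B$ into finitely many regions according to $\min(\nn,h)$. Within each region, $U$ is upward closed. By Dickson's Lemma \cite{dickson}, every subset of $\mathbb N^B$ has finitely many minimal elements. Any number greater than $h$ and than all entries of the minimal elements of $U$ in the regions is a threshold for $U$.

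(2) Let $h$ be a threshold for $U$. We show that $2h$ is a threshold for the set of sums. It suffices to consider one coordinate. Let $k,l\geq2h$ and $k=k'+k''$, say with $k'\leq k''$, so that $k''\geq h$. Put $l'=\min(k',h)$ and $l''=l-l'\geq h$. Then $(l',l'')$ agrees with $(k',k'')$ up to $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
This is a standard back-and-forth argument. The \emph{pattern} of a tuple of states records the blocks of all their coordinates and the equalities among these coordinates. It determines the sorts of the states, the relations between them, and which of them have the same valuation.

Let $N=M^T(\nn)$ and $N'=M^T(\nn')$, where $\min(\nn,8)=\min(\nn',8)$. Four states involve at most eight indices. So if tuples of at most three states in $N$ and $N'$ have the same pattern, any extension of one of them by a state can be matched in the other model.

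Let $Z$ consist of the pairs of states of $N'$ that have the pattern of some bisimilar pair in $N$. It is symmetric and relates states with the same valuation. Suppose that $(u',w')\in Z$ is witnessed by $(u,w)$, and that $u_1'$ is in the $c$-class of $u'$. Match $u_1'$ by a state $u_1$ of $N$. Choose $w_1$ bisimilar to $u_1$ in the $c$-class of $w$, and match it by a state $w_1'$ of $N'$. Then $w_1'$ is in the $c$-class of $w'$ and $(u_1',w_1')\in Z$. So $Z$ is a bisimulation.

Hence bisimilarity of two states depends only on their pattern and on $\min(\nn,8)$. This gives item 2. Item 1 follows too, since $S$ is definable iff no state in $S$ is bisimilar to one outside $S$, and $N$ and $N'$ realise the same patterns of pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
In $F$, in $F^\circ$, and in their submodels, two states are bisimilar iff they have the same profile. All announcements by groups are unions of sheets, and deleting whole sheets changes no profile. Therefore $\cdia{H}\psi$ is equivalent to $\dia{H}[A\setminus H]\psi$ in all these models, and we may assume that the formula has no coalition operators.

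We use induction on the formula, for all $F$ at once. The cases of variables, connectives, knowledge, and public announcements are immediate. Consider $[H]\psi$, $[H,\chi]\psi$, or $\Box\psi$. Let $S$ be $\ext{\chi}$, or the set of all states if there is no $\chi$. By the induction hypothesis, $S$ is the same in $F$ and $F^\circ$, so it is closed under bisimilarity in $F^\circ$. Let $u\in S$. Since $\Ann_H(F^\circ)\subseteq\Ann_H(F)$, the induction hypothesis shows that $\All_H(F,S,u,\psi)$ implies $\All_H(F^\circ,S,u,\psi)$.

Conversely, let $u\in X\in\Ann_H(F)$, and let $\overline X$ be the closure of $X$ under bisimilarity in $F^\circ$. If $X$ is a union of sheets, or the set of all states, then so is $\overline X$. Hence $\overline X\in\Ann_H(F^\circ)$. Sheets with two colours contain neither labels nor $s$, so $X$ and $\overline X$ agree on them. Every state of $(\overline X\setminus X)\cap S$ therefore lies in a one-colour sheet, and some state of $X\cap S$ lies in a one-colour sheet of the same colour. So $F^\circ|(X\cap S)$ and $F^\circ|(\overline X\cap S)$ contain the same profiles, and $u$ has the same profile in both. If $\psi$ holds at $u$ in the second model, it holds in the first, and by the induction hypothesis in $F|(X\cap S)$.
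\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outcome}]
Let $y$ be the cell of $u$. Consider pairs $(\Lambda,\beta)$, with $\beta=0$ if $u$ is a key state. Let $K_n(\Lambda,\beta)$ consist of the items of $\Gamma_n$ with kinds in $\Lambda$, together with the item of $u$ if $\beta=1$. A box with outcome $(\Lambda,\beta)$ fixes the span of $K_n(\Lambda,\beta)$, so the box $Q(y,K_n(\Lambda,\beta))\neq C$ has the same outcome. It therefore suffices to show that, for every pair $(\Lambda,\beta)$, the outcome of the latter box does not depend on $n$.

\emph{Case $\Lambda=\emptyset$.} At most the item of $u$ is fixed, and each kind has at least two items. The outcome is $(\emptyset,\beta)$.

\emph{Case $|\Lambda|\geq2$, or $\Lambda=\{3\}$ with $\beta=1$ and the item of $u$ a vertex.} All items are fixed, because $\Gamma_n$ is connected.

\emph{Remaining cases, with $\Lambda=\{i\}$.} If $i=3$, the span contains only sets of even size, so no vertex is fixed. If $i=1$, the span involves at most one right vertex, and none if $\beta=0$. So some right vertex and its edges are not fixed. The case $i=2$ is symmetric. Thus $i$ is the only kind that is wholly fixed, and the item of $u$, if there is one, is fixed iff $\beta=1$ or it has kind $i$.
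\end{proof}

\end{document}
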